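# An accelerated derivative-free projection method for convex constrained monotone equations with sectorial Jacobians

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Cao proved that a three-term projection method satisfies $\liminf\|F(x_k)\|=0$ on solvable Lipschitz monotone equations with convex constraints. We combine that method with a momentum iteration of fractional order. The new method needs no problem constants, and it converges to a solution whenever one exists and $F$ is continuous and monotone on $\mathbb R^n$. If $F$ is also Lipschitz and the numerical ranges of its Jacobians lie in the sector $|\arg z|\leqslant\theta$, the residual after $N$ evaluations is $O(N^{-(1-\theta/\pi)})$ up to logarithmic factors. Every Lipschitz monotone map meets this condition with $\theta=\pi/2$, which gives the usual exponent $1/2$. Every smaller angle gives a better exponent, even if $F$ is neither affine nor a gradient. For $0<\theta<\pi/2$, no deterministic method has a better dimension-free exponent.

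**KEYWORDS:** nonlinear monotone equations, projection method, sectorial operator, acceleration, global convergence

**MSC2010:** 90C30 65K05 47H05

## INTRODUCTION

We consider the system

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is, $(F(x)-F(y))^{\mathrm T}(x-y)\geqslant0$ for all $x,y$. The solution set is denoted by $\Omega^*$.

Most derivative-free methods for (1) descend from the hyperplane projection method of Solodov and Svaiter [1]. Cao [2] equipped it with a three-term Dai-Yuan direction. The main result for this TTMDY method [2, Theorem 2] is that $\liminf\|F(x_k)\|=0$ if $F$ is Lipschitz and $\Omega^*\neq\emptyset$. For related methods, Ibrahim et al [3] and Hamiss et al [4] obtained convergence without Lipschitz continuity, in [3] even for pseudomonotone maps.

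For Lipschitz monotone maps, the standard residual bound for projection and extragradient methods is $O(N^{-1/2})$ after $N$ evaluations, see [5]. When $\Omega=\mathbb R^n$, anchoring gives $O(N^{-1})$ [6]. Faster methods exist for gradients [7], and for the sum of a gradient and a small monotone map that can be evaluated separately [8]. For affine maps, or locally near a solution, one can use polynomials adapted to the numerical range or the spectrum [9, 10]. We know of no earlier global improvement of these exponents for nonlinear maps under the following condition alone.

Call a Lipschitz map *$\theta$-sectorial*, $0\leqslant\theta\leqslant\pi/2$, if its Jacobian $J$ satisfies almost everywhere

$$\zeta^*J\zeta\in\Sigma_\theta:=\{t\mathrm e^{\mathrm i\varphi}\mid t\geqslant0,\ |\varphi|\leqslant\theta\},\quad\forall\zeta\in\mathbb C^n. \tag{2}$$

The case $\theta=\pi/2$ is exactly monotonicity, and $\theta=0$ describes gradients of convex functions. A typical intermediate example is $F(x)=B^{\mathrm T}A(Bx)+\nabla f(x)$, where $f$ is convex with Lipschitz gradient and $A$ is $C^1$, $\mu$-strongly monotone and $\ell$-Lipschitz. Here (2) holds with $\theta=\arccos(\mu/\ell)$, however singular or ill-conditioned the matrix $B$ is.

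Assume that $\Omega^*\neq\emptyset$. We prove the following results.

- If $F$ is $L$-Lipschitz and $\theta$-sectorial, with $L$ and $\theta<\pi/2$ known, then $N$ evaluations give a feasible point with residual $O((\ln N/N)^{1-\theta/\pi})$. The exponent doubles when $\Omega=\mathbb R^n$ (Theorem 2).
- A method that knows neither $L$ nor $\theta$ converges for every continuous monotone $F$. For Lipschitz $\theta$-sectorial $F$ it attains the exponent $1-\theta/\pi$ up to logarithms (Theorem 3). This result has weaker hypotheses and a stronger conclusion than [2, Theorem 2], although at $\theta=\pi/2$ the rate is the standard one.
- For $0<\theta<\pi/2$, both exponents are optimal among deterministic methods in high dimension (Theorem 4).

The analysis uses stability multipliers [11, 12], which were applied to optimization methods in [13] and to multistep methods for monotone differential equations in [14]. The momentum weights are those of discrete fractional integration [15]. The new ingredient is Theorem 1, an inequality for arbitrary sequences of values of a nonlinear sectorial map. We obtain it by extending a trajectory to a half-plane, a device familiar from the fractional Laplacian [16].

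All vector norms are Euclidean, and $\|\cdot\|_2$ is the $\ell^2$ norm of a sequence.

## ALGORITHM

Let $P_\Omega$ be the projection onto $\Omega$. For $L>0$ put

$$G(x)=F(x)+L(x-P_\Omega[x]). \tag{3}$$

The map $I-P_\Omega$ is the 1-Lipschitz gradient of the convex function $\frac12\operatorname{dist}(\cdot,\Omega)^2$. Hence $G$ is monotone and vanishes on $\Omega^*$. If $F$ is $L$-Lipschitz and $\theta$-sectorial, then $G$ is $2L$-Lipschitz and $\theta$-sectorial.

Our direction has three terms: the current value of $G$, a weighted sum of its values so far, and a pull towards the starting point.

**Algorithm 1 (fractional momentum method)**

*Step 0:* Take $x_0\in\mathbb R^n$, $\theta\in[0,\pi/2)$, $L>0$ and an integer $K\geqslant4$. Set $k=0$ and

$$\alpha=1-\tfrac{2\theta}\pi,\quad\gamma=1+\alpha,\quad\delta=\tfrac{\cos\theta}{20},\quad\eta=\tfrac{\delta^4}{2L},\quad r=\mathrm e^{-2/K},\quad N=\lceil5K\ln K\rceil .$$

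Define $c_j$ by $(1-z)^{-\alpha}=\sum_{j\geqslant0}c_jz^j$.

*Step 1:* Compute $G_k=G(x_k)$ and $x_{k+1}=x_k+d_k$, where

$$d_k=-r\eta G_k-r\eta\delta\sum_{j=0}^kc_jr^jG_{k-j}+(1-r)(x_0-x_k).$$

*Step 2:* If $k+1=N$, return $P_\Omega[x_N]$. Otherwise increase $k$ by one and repeat Step 1.

**Remark 1** Taking generating functions in Step 1 gives

$$x_k=x_0-\sum_{j=1}^kh_jG_{k-j}, \tag{4}$$

where $h_j\geqslant0$ and

$$\sum_{j\geqslant1}h_jz^j=H(rz),\qquad H(z)=\eta z\big[(1-z)^{-1}+\delta(1-z)^{-\gamma}\big].$$

Put $\lambda=H(r)=\sum_jh_j$. Since $1/K\leqslant1-r\leqslant2/K$, $r\geqslant\mathrm e^{-1/2}$ and $1-r\leqslant4(1-r^{1/4})$, we have

$$\eta\delta K^\gamma/7\leqslant\lambda\leqslant2\eta K^2,\qquad H(r^{1/4})\leqslant24\lambda. \tag{5}$$

To dispense with $L$ and $\theta$, we run Algorithm 1 alongside the TTMDY method [2], which we recall. Fix $w_0\in\Omega$, $\bar t,\sigma>0$, $\varrho\in(0,1)$ and $\nu>1$. Write $F_j=F(w_j)$ and $D_0=-F_0$. Let $z_j=w_j+t_jD_j$, where $t_j$ is the largest of $\bar t,\bar t\varrho,\bar t\varrho^2,\dots$ with

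$$-F(z_j)^{\mathrm T}D_j\geqslant\sigma t_j\|D_j\|^2. \tag{6}$$

Then set

$$w_{j+1}=P_\Omega\Big[w_j-\frac{F(z_j)^{\mathrm T}(w_j-z_j)}{\|F(z_j)\|^2}F(z_j)\Big],$$

$$D_{j+1}=-F_{j+1}+\frac{\|F_{j+1}\|^2D_j-(F_{j+1}^{\mathrm T}D_j)(F_{j+1}-F_j)}{\nu\|F_j\|\|D_j\|+\max\{0,D_j^{\mathrm T}(F_{j+1}-F_j)\}}.$$

If some $F_j$ is zero, the problem is solved and we stop. We disregard this case below.

**Algorithm 2 (accelerated TTMDY method)**

For $k=2,3,\dots$ perform the following steps.

*Step 1:* Continue the TTMDY method up to index $2^k$. Let $w^{(k)}$ have the least residual $\|F\|$ among the $w_j$ with $2^{k-1}\leqslant j\leqslant2^k$.

*Step 2:* For all integers $0\leqslant i<k$ and $0\leqslant l\leqslant k$, run Algorithm 1 with $x_0=w^{(k)}$, $K=2^k$, $\theta=\pi i/(2k)$ and $L=2^l$. Accept the output of a run if

$$\|x_N+\lambda G(x_N)-x_0\|\leqslant1/k. \tag{7}$$

*Step 3:* Let $y_k$ have the least residual among $w^{(k)}$ and the accepted outputs.

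The next theorem takes the place of a sufficient descent property. For a sequence $u$ write $\hat u(\omega)=\sum_ku_k\mathrm e^{-\mathrm ik\omega}$. For $0<a\leqslant1/4$ put

$$s=a+\mathrm i\omega,\qquad M(\omega)=\sqrt{a^2+\omega^2\sin^2\theta}+\mathrm i\omega\cos\theta .$$

Note that $\operatorname{Re}M>0$ and $|M|=|s|$.

**Theorem 1** *Let $0\leqslant\theta<\pi/2$. There is a function $p$ on $[-\pi,\pi]$, depending only on $a$ and $\theta$, such that*

$$|p|\leqslant6\min\{1,|s|\},\qquad|p-M|\leqslant3|s|^2\ \text{ whenever }|s|\leqslant1, \tag{8}$$

*and the following holds. Let $T:\mathbb R^n\to\mathbb R^n$ be $2L$-Lipschitz and $\theta$-sectorial with $T(0)=0$. If $u\in\ell^2(\mathbb Z;\mathbb R^n)$ and $v_k=\mathrm e^{ak}T(\mathrm e^{-ak}u_k)$, then*

$$\operatorname{Re}\int_{-\pi}^\pi p\,\hat v^*\hat u\,\mathrm d\omega\geqslant\frac{\cos^2\theta}{4L}\int_{-\pi}^\pi|1-\mathrm e^{-s}|^2\|\hat v\|^2\,\mathrm d\omega. \tag{9}$$

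*Proof:* The matrices satisfying (2) form a closed convex cone. Mollifying $T$ and subtracting the value at $0$ therefore preserves the hypotheses. By dominated convergence, we may assume that $T$ is smooth. With $\zeta=\zeta_1+\mathrm i\zeta_2$, condition (2) gives

$$\sin\theta\,(\zeta_1^{\mathrm T}J\zeta_1+\zeta_2^{\mathrm T}J\zeta_2)\geqslant\cos\theta\,|\zeta_1^{\mathrm T}J\zeta_2-\zeta_2^{\mathrm T}J\zeta_1|. \tag{10}$$

*(a) Continuous time.* Let $T_t(x)=\mathrm e^{at}T(\mathrm e^{-at}x)$, and let $\mathcal M$ be the Fourier multiplier on $\mathbb R$ with symbol $M$. We claim that

$$\int_{\mathbb R}T_t(U(t))^{\mathrm T}(\mathcal MU)(t)\,\mathrm dt\geqslant0,\quad\forall U\in H^1(\mathbb R;\mathbb R^n). \tag{11}$$

The integral is continuous in $U\in H^1$ and in $\theta$, and a 0-sectorial map is $\theta$-sectorial for every $\theta$. So we may assume that $\theta>0$ and that the Fourier transform $\hat U$ is smooth with compact support. For $y\geqslant0$ define the real vector function

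$$X(t,y)=\frac1{2\pi}\int_{\mathbb R}\hat U(\xi)\,\mathrm e^{(\mathrm i\xi-a)t-q(\xi)y}\,\mathrm d\xi,\qquad q(\xi)=a\cot\theta+\sqrt{\frac{a^2}{\sin^2\theta}+\xi^2},$$

and put

$$V_1=\sin\theta\,X_t+\cos\theta\,X_y,\qquad V_2=\sin\theta\,X_y-\cos\theta\,X_t.$$

Since $q^2-2aq\cot\theta=a^2+\xi^2$, we have

$$\partial_t(\mathrm e^{2at}V_1)+\partial_y(\mathrm e^{2at}V_2)=\mathrm e^{2at}\big(\sin\theta\,(X_{tt}+X_{yy})+2aV_1\big)=0.$$

Let $J$ be the Jacobian of $T$ at $X(t,y)$. The divergence of the planar field $\mathrm e^{2at}\big(T(X)^{\mathrm T}V_1,\,T(X)^{\mathrm T}V_2\big)$ is then

$$\mathrm e^{2at}\big[\sin\theta\,(X_t^{\mathrm T}JX_t+X_y^{\mathrm T}JX_y)+\cos\theta\,(X_y^{\mathrm T}JX_t-X_t^{\mathrm T}JX_y)\big],$$

which is nonnegative by (10). The field decays rapidly in $t$ and exponentially in $y$, because $\mathrm e^{at}X$ and its derivatives do and $\|T(X)\|\leqslant2L\|X\|$. The divergence theorem gives

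$$-\int_{\mathbb R}\mathrm e^{2at}\,T(X(t,0))^{\mathrm T}V_2(t,0)\,\mathrm dt\geqslant0.$$

Here $\mathrm e^{at}X(t,0)=U(t)$. Also $-\mathrm e^{at}V_2(t,0)=\mathcal MU(t)$, since $q\sin\theta+(\mathrm i\xi-a)\cos\theta=M(\xi)$. This proves (11).

*(b) Discrete time.* Let $\chi(t)=\mathrm e^{at}$ on $[-\frac12,\frac12)$ and $\chi=0$ elsewhere. Put $\bar u=\sum_ku_k\chi(\cdot-k)$ and $\bar v=\sum_kv_k\chi(\cdot-k)$, so that $\bar v(t)=T_t(\bar u(t))$.

As $|1+M|\geqslant\max\{1,|M|\}$, the function $U=(I+\mathcal M)^{-1}\bar u$ lies in $H^1$, and $\mathcal MU=\bar u-U$. Monotonicity of $T_t$ and (11) yield

$$\int\bar v^{\mathrm T}(\bar u-U)\,\mathrm dt\geqslant\int T_t(U)^{\mathrm T}(\bar u-U)\,\mathrm dt\geqslant0.$$

For $\xi_j=\omega+2\pi j$ we have $|\hat\chi(\xi_j)|^2=\rho/(a^2+\xi_j^2)$, where $\rho=|2\sinh(s/2)|^2$. Plancherel's theorem and periodization now give

$$\operatorname{Re}\int_{-\pi}^\pi p_1\,\hat v^*\hat u\,\mathrm d\omega\geqslant0,\qquad p_1(\omega)=\sum_{j\in\mathbb Z}\frac{\rho}{a^2+\xi_j^2}\,\frac{M(\xi_j)}{1+M(\xi_j)}. \tag{12}$$

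*(c) Cocoercivity.* Write $T(x)-T(y)=J(x-y)$, where $J$ is the mean Jacobian on the segment. It satisfies (2) and $\|J\|\leqslant2L$. Put $Q=(\zeta_1^{\mathrm T}J\zeta_1\cdot\zeta_2^{\mathrm T}J\zeta_2)^{1/2}$.

Applying (10) to $t\zeta_1,\zeta_2/t$ and minimizing over $t$ gives $|\zeta_1^{\mathrm T}J\zeta_2-\zeta_2^{\mathrm T}J\zeta_1|\leqslant2Q\tan\theta$. The Cauchy-Schwarz inequality gives $|\zeta_1^{\mathrm T}J\zeta_2+\zeta_2^{\mathrm T}J\zeta_1|\leqslant2Q$. With $\zeta_2=J\zeta_1$ we obtain $\|J\zeta_1\|^2\leqslant2L(1+\tan\theta)^2\zeta_1^{\mathrm T}J\zeta_1$. Therefore

$$(T(x)-T(y))^{\mathrm T}(x-y)\geqslant\frac{\cos^2\theta}{4L}\|T(x)-T(y)\|^2.$$

Take $x=\mathrm e^{-ak}u_k$ and $y=\mathrm e^{-a(k-1)}u_{k-1}$, multiply by $\mathrm e^{2a(k-1)}$ and sum over $k$. By Parseval's identity, the result is (9) with $|1-\mathrm e^{-s}|^2$ in place of $p$. Adding (12) proves (9) for $p=p_1+|1-\mathrm e^{-s}|^2$.

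*(d) Estimates.* We have $|1-\mathrm e^{-s}|\leqslant\min\{2,|s|\}$ and $|p_1|\leqslant\sum_j|\hat\chi(\xi_j)|^2=\int\chi^2\leqslant2$. Thus $|p|\leqslant6$.

Now let $|s|\leqslant1$. The power series of $S=\sinh(s/2)/(s/2)$ gives

$$|S-1|\leqslant|s|^2/23. \tag{13}$$

The term $j=0$ of $p_1$ equals $|S|^2M/(1+M)$, so it differs from $M$ by at most $1.1|s|^2$. The other terms have total modulus at most $\rho\sum_{j\neq0}\xi_j^{-2}\leqslant\rho/4\leqslant0.3|s|^2$. Hence $|p-M|\leqslant3|s|^2$ and $|p|\leqslant4|s|$, which proves (8). □

## GLOBAL CONVERGENCE

We use the same two conditions as [2].

**Assumption A**

(i) $F$ is continuous and monotone on $\mathbb R^n$, and $\Omega^*\neq\emptyset$.

(ii) $F$ is $L$-Lipschitz on $\mathbb R^n$.

From now on $a=1/K$, so that $r=\mathrm e^{-2a}$. The first lemma explains the choice of $\alpha$.

**Lemma 1** *With the parameters of Algorithm 1, for all $|\omega|\leqslant\pi$,*

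$$\operatorname{Re}\big(pH(\mathrm e^{-s})\big)+\frac{\cos^2\theta}{4L}|1-\mathrm e^{-s}|^2\geqslant10\eta\delta. \tag{14}$$

*Proof:* Let $\psi=|\arg s|$ and $\varphi=|\arg M|$; the two arguments have the same sign. Since $\sin\varphi=\cos\theta\sin\psi\geqslant\sin(\psi-\theta)$, we have $0\leqslant\psi-\varphi\leqslant\theta$. Consequently $0\leqslant\gamma\psi-\varphi\leqslant\theta+\alpha\pi/2=\pi/2$, and

$$\operatorname{Re}(Ms^{-1})\geqslant\cos\theta=20\delta,\qquad\operatorname{Re}(Ms^{-\gamma})\geqslant0. \tag{15}$$

Suppose that $|s|\leqslant\delta$. For $\beta\in\{1,\gamma\}$ write

$$\mathrm e^{-s}(1-\mathrm e^{-s})^{-\beta}=s^{-\beta}E_\beta,\qquad E_\beta=\mathrm e^{(\beta/2-1)s}S^{-\beta}.$$

By (13), $|E_\beta|\leqslant1.1$ and $|E_\beta-1|\leqslant|s|$. So (8) gives $|pE_\beta-M|\leqslant5|s|^2$. By (15) and $\gamma\leqslant2$,

$$\operatorname{Re}\big(pH(\mathrm e^{-s})\big)\geqslant\eta\big(20\delta-5|s|-5\delta|s|^{2-\gamma}\big)\geqslant10\eta\delta.$$

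Suppose that $|s|\geqslant\delta$. We have $|1-\mathrm e^{-s}|^2=\mathrm e^{-a}(2\cosh a-2\cos\omega)\geqslant|s|^2/4$. Hence $|H(\mathrm e^{-s})|\leqslant6\eta/|s|$, and $|pH(\mathrm e^{-s})|\leqslant36\eta$ by (8). The second term of (14) is at least $25\delta^4/L=50\eta$, so (14) holds again. □

By Minty's theorem [17], $I+\lambda G$ is a bijection with nonexpansive inverse whenever $G$ is continuous and monotone. Put

$$\bar x=(I+\lambda G)^{-1}(x_0).$$

The next lemma shows that Algorithm 1 computes this proximal step, whose parameter $\lambda$ has order $K^\gamma/L$, in $O(K\ln K)$ iterations.

**Lemma 2** *Suppose that Assumption A holds and $F$ is $\theta$-sectorial with $\theta<\pi/2$. Then Algorithm 1, run with these $L$ and $\theta$, satisfies*

$$\|x_k-\bar x\|\leqslant1700\,\delta^{-1}K^{5/2}\mathrm e^{-k/K}\|x_0-\bar x\|. \tag{16}$$

*Proof:* Continue the recursion for all $k\geqslant0$, and extend all sequences by zero to $k<0$. Let $T(x)=G(\bar x+x)-G(\bar x)$, and define

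$$(\mathcal Tu)_k=\mathrm e^{ak}T(\mathrm e^{-ak}u_k),\qquad(\mathcal Hv)_k=\sum_{j=1}^k\mathrm e^{aj}h_jv_{k-j}.$$

The convolution $\mathcal H$ has symbol $H(\mathrm e^{-s})$, and its $\ell^2$ norm is at most $24\lambda$ by (5). For $\tau\in[0,1]$ and any sequence $f$, the equation

$$u=f-\tau\mathcal H\mathcal Tu \tag{17}$$

determines $u$ recursively.

Assume first that $f,u\in\ell^2$. Apply Theorem 1 to $\tau T$, with $v=\tau\mathcal Tu$ and $\hat u=\hat f-H(\mathrm e^{-s})\hat v$. Lemma 1 and $|p|\leqslant6$ give $10\eta\delta\|v\|_2^2\leqslant6\|v\|_2\|f\|_2$. Thus $\|v\|_2\leqslant\|f\|_2/(\eta\delta)$, and (5) gives

$$\|u\|_2\leqslant\|f\|_2+24\lambda\|v\|_2\leqslant C_0\|f\|_2,\qquad C_0=49K^2/\delta. \tag{18}$$

We remove the assumption $u\in\ell^2$ by the homotopy argument of [12]. Call $\tau$ stable if $f\in\ell^2$ always implies $u\in\ell^2$ in (17). Clearly $0$ is stable. Let $\Pi_m$ denote truncation after index $m$. Since $\Pi_mu$ depends only on $\Pi_mf$, for stable $\tau$ the bound (18) gives $\|\Pi_mu\|_2\leqslant C_0\|\Pi_mf\|_2$ for every sequence $f$.

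If $u$ solves (17) with parameter $\tau+\epsilon$ and input $f\in\ell^2$, then it also solves it with parameter $\tau$ and input $f-\epsilon\mathcal H\mathcal Tu$. Hence

$$\|\Pi_mu\|_2\leqslant C_0\|f\|_2+48\epsilon\lambda LC_0\|\Pi_mu\|_2,\quad\forall m.$$

So $\tau+\epsilon\leqslant1$ is stable whenever $0\leqslant\epsilon\leqslant1/(96\lambda LC_0)$. After finitely many such steps, we find that $\tau=1$ is stable.

By (4) and $x_0-\bar x=\lambda G(\bar x)$, the sequence $u_k=\mathrm e^{ak}(x_k-\bar x)$ solves (17) with $\tau=1$ and $f_k=\mathrm e^{ak}\sum_{j>k}h_j\,G(\bar x)$. Since $\sum_j\mathrm e^{3aj/2}h_j=H(r^{1/4})\leqslant24\lambda$, we have $\|f_k\|\leqslant24\mathrm e^{-ak/2}\|x_0-\bar x\|$. Therefore $\|f\|_2\leqslant34\sqrt K\|x_0-\bar x\|$, and (18) gives (16). □

We can now bound the residual at a feasible point.

**Theorem 2** *Under the hypotheses of Lemma 2, let $R=\operatorname{dist}(x_0,\Omega^*)$. After $N=\lceil5K\ln K\rceil$ evaluations of $F$, Algorithm 1 returns a point with*

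$$\|F(P_\Omega[x_N])\|\leqslant15\,\delta^{-5}LR\,K^{-(1-\theta/\pi)}. \tag{19}$$

*If $\Omega=\mathbb R^n$, the same bound holds with the exponent doubled.*

*Proof:* Let $x^*\in\Omega^*$ be nearest to $x_0$, and put $\Delta=\operatorname{dist}(\bar x,\Omega)$. We have $F(\bar x)^{\mathrm T}(\bar x-x^*)\geqslant0$ and $(\bar x-P_\Omega[\bar x])^{\mathrm T}(\bar x-x^*)\geqslant\Delta^2$. Hence

$$\lambda L\Delta^2\leqslant\lambda G(\bar x)^{\mathrm T}(\bar x-x^*)=(x_0-\bar x)^{\mathrm T}(\bar x-x^*)\leqslant R^2/4.$$

In particular the last inner product is nonnegative, so

$$\|x_0-\bar x\|\leqslant R. \tag{20}$$

By (3) and Lipschitz continuity,

$$\|F(P_\Omega[\bar x])\|\leqslant\|G(\bar x)\|+2L\Delta\leqslant R/\lambda+R\sqrt{L/\lambda}.$$

Now $\lambda\geqslant\delta^5K^\gamma/(14L)$ by (5), and $\mathrm e^{-N/K}\leqslant K^{-5}$. With (16) we obtain

$$\|F(P_\Omega[x_N])\|\leqslant LR\big(14\delta^{-5}K^{-\gamma}+4\delta^{-5/2}K^{-\gamma/2}+1700\,\delta^{-1}K^{-5/2}\big).$$

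Since $\delta\leqslant1/20$ and $\gamma/2=1-\theta/\pi$, this proves (19). If $\Omega=\mathbb R^n$, then $\Delta=0$ and the middle term is absent. □

**Remark 2** Storage can be reduced to $O(\ln^2K)$ vectors by a sum of exponentials, as in fast convolution methods [18]. For $\alpha=1$ the sum in Step 1 already has a one-vector update. For $0<\alpha<1$ we have $(1-z)^{-\alpha}=\int_0^1(1-tz)^{-1}\,\mathrm dB(t)$, where $B$ is the Beta$(\alpha,1-\alpha)$ law.

Split $[0,1]$ at the points $1-2^{-j}$, $1\leqslant j\leqslant\lceil\log_24K\rceil$, and let $|z|\leqslant r^{1/4}$. On each piece, the $l$-th term of the Taylor series of $(1-tz)^{-1}$ about the midpoint has modulus at most $4K2^{-l}$. Gauss rules for $B$ with $O(\ln K)$ nodes per piece therefore give an approximation $\sum_i\pi_i(1-t_iz)^{-1}$, with $\pi_i>0$ and $t_i\in[0,1]$, whose error is at most $1/(8K)$.

Replacing $c_j$ by $\sum_i\pi_it_i^j$ changes $H$ by at most $\eta\delta/2$ on this disc. Then (5) still holds, and (14) holds with $7\eta\delta$, which suffices for (18). So Theorem 2 is unchanged, and each sum $\sum_j(rt_i)^jG_{k-j}$ needs one stored vector.

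For Algorithm 2 we also need two facts about the TTMDY method. The arguments are standard, compare [1, 2, 4].

**Lemma 3** *Under Assumption A(i), $\{w_j\}$ converges to a point of $\Omega^*$. If A(ii) also holds, then $\sum_j\|F_j\|^2<\infty$ and the number of evaluations per iteration is bounded.*

*Proof:* Put $c=1-1/\nu$. By [2, Theorem 1], which uses only the formula for $D_j$, we have $F_j^{\mathrm T}D_j\leqslant-c\|F_j\|^2$. So the line search terminates, and

$$\|D_j\|\geqslant c\|F_j\|,\qquad\|D_{j+1}\|\leqslant2\|F_{j+1}\|\big(1+\|F_{j+1}\|/\|F_j\|\big). \tag{21}$$

Monotonicity and (6) give $\sigma t_j\|D_j\|^2\leqslant-F_j^{\mathrm T}D_j$. Hence

$$\|w_{j+1}-w_j\|\leqslant\|z_j-w_j\|\leqslant\|F_j\|/\sigma. \tag{22}$$

For $x^*\in\Omega^*$ we have $F(z_j)^{\mathrm T}(z_j-x^*)\geqslant0$. Expanding the projection step and using (6) gives

$$\|w_{j+1}-x^*\|^2\leqslant\|w_j-x^*\|^2-\sigma^2\|z_j-w_j\|^4/\|F(z_j)\|^2. \tag{23}$$

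Finally, every rejected step size $t$ satisfies

$$c\|F_j\|^2\leqslant\|F(w_j+tD_j)-F_j\|\,\|D_j\|+\sigma t\|D_j\|^2. \tag{24}$$

By (22) and (23), $\{w_j\}$ and $\{z_j\}$ are bounded and $z_j-w_j\to0$. Suppose that $\inf_j\|F_j\|>0$. Then $\|D_j\|$ is bounded above and away from zero by (21), so $t_j\to0$. Now (24) with $t=t_j/\varrho$ contradicts the uniform continuity of $F$ on compact sets. Thus some cluster point lies in $\Omega^*$, and (23) gives convergence to it.

Under A(ii), (22) shows that $\|F_{j+1}\|$ and $\|F(z_j)\|$ are at most $(1+L/\sigma)\|F_j\|$. Then $\|D_j\|=O(\|F_j\|)$ by (21), and $\inf_jt_j>0$ by (24). The decrease in (23) is therefore at least a constant times $\|F_j\|^2$. Both claims follow. □

The following is our global convergence theorem.

**Theorem 3** *Let $\{y_k\}$ be generated by Algorithm 2, and let $N_k$ be the total number of evaluations of $F$ used to obtain $y_k$.*

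*(a) Under Assumption A(i), $y_k\in\Omega$ and $\{y_k\}$ converges to a solution of (1).*

*(b) Under Assumption A, if $F$ is $\theta$-sectorial with $0\leqslant\theta\leqslant\pi/2$, then*

$$\|F(y_k)\|=O\Big(\big(\ln^3N_k/N_k\big)^{1-\theta/\pi}\Big).$$

*Proof:* (a) The derivation of (20) uses only A(i), so it is valid in every run, whatever its parameters. Since $(I+\lambda G)^{-1}$ is nonexpansive, (7) implies $\|x_N-\bar x\|\leqslant1/k$. As $w^{(k)}\in\Omega$, we get

$$\|y_k-w^{(k)}\|\leqslant\operatorname{dist}(w^{(k)},\Omega^*)+1/k.$$

The assertion now follows from Lemma 3.

(b) Counting the runs and using Lemma 3 gives $2^k\leqslant N_k=O(k^32^k)$. It is thus enough to prove that $\|F(y_k)\|=O(2^{-k(1-\theta/\pi)})$. For $\theta=\pi/2$ this follows from $\sum_j\|F_j\|^2<\infty$ and the choice of $w^{(k)}$.

Let $\theta<\pi/2$, and fix $L'=2^l\geqslant L$ with $l\geqslant0$. For large $k$, one run uses $L'$ and an angle $\theta_k\in[\theta,\theta+\pi/(2k)]$. Its parameter $\delta$ stays bounded away from zero. By (5), (16) and (20), the left side of (7) for this run is at most

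$$(1+2L'\lambda)\|x_N-\bar x\|=O(2^{-k/2}).$$

So its output is accepted for large $k$. Since $2^{k(\theta_k-\theta)/\pi}\leqslant\sqrt2$, the bound (19) completes the proof. □

## OPTIMALITY OF THE RATE

We now show that the exponents in Theorem 2 cannot be increased. The method may know $\Omega$, $L$, $R$ and $\theta$, and may evaluate $F$ anywhere. The proof applies the resisting oracle technique [19] to a Toeplitz matrix of fractional order.

**Theorem 4** *Let $0<\theta<\pi/2$, $L,R>0$, $N\geqslant1$, $n\geqslant3N+2$, and let $\Omega$ be the half-space on which the last coordinate is nonnegative. For every deterministic method that makes $N$ evaluations and returns $x\in\Omega$, there is an affine, $L$-Lipschitz, $\theta$-sectorial map $F$ with $\operatorname{dist}(0,\Omega^*)\leqslant R$ such that*

$$\|F(x)\|\geqslant c_\theta LR\,N^{-(1-\theta/\pi)}.$$

*Here $c_\theta>0$ depends only on $\theta$. For $\Omega=\mathbb R^n$ the same holds with the exponent doubled.*

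*Proof:* Let $\alpha,\gamma$ be as in Algorithm 1, let $d=2N$, and write $(1-z)^\alpha=\sum_lb_lz^l$. Define $J\in\mathbb R^{d\times d}$ by

$$(Ju)_i=\sum_{l\geqslant0}b_l(u_{i+l}-u_{i+l-1}),\quad1\leqslant i\leqslant d,$$

where $u_j=0$ outside $1\leqslant j\leqslant d$. For $\zeta\in\mathbb C^d$ we have $\zeta^*J\zeta=\frac1{2\pi}\int_0^{2\pi}\Psi|\hat\zeta|^2\,\mathrm d\omega$, where

$$\Psi(\omega)=(1-\mathrm e^{-\mathrm i\omega})(1-\mathrm e^{\mathrm i\omega})^\alpha=\big(2\sin\tfrac\omega2\big)^\gamma\,\mathrm e^{\mathrm i\theta(1-\omega/\pi)}.$$

Thus $J$ satisfies (2), and $\|J\|\leqslant\max|\Psi|\leqslant4$. Since $|\hat u|^2\leqslant d\|u\|^2$, the frequencies within $1/d$ of $0$ modulo $2\pi$ carry at most the fraction $1/\pi$ of $\|u\|^2$. Therefore

$$u^{\mathrm T}Ju\geqslant\mu\|u\|^2,\qquad\mu=\tfrac12d^{-\gamma}\cos\theta. \tag{25}$$

Let $A_k=\prod_{l=1}^k(1+\alpha/l)$ be the coefficients of $(1-z)^{-\gamma}$, and put $\bar u_j=A_{d-j}/A_d$ for $1\leqslant j\leqslant d$. If we used $\bar u_0=1$, every row of $J\bar u$ would vanish, because $(1-z)^\gamma(1-z)^{-\gamma}=1$. With $\bar u_0=0$ we get $J\bar u=e_1$. As $A_k$ increases and $A_k/(k+1)$ decreases,

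$$\frac{d+1-j}{d+1}\leqslant\bar u_j\leqslant1.$$

So the unit vector $g=N^{-1/2}\sum_{j>N}e_j$ satisfies $g^{\mathrm T}\bar u\geqslant\sqrt N/4$.

Put $J'=J+\mu gg^{\mathrm T}$, $u^*=J'^{-1}e_1$ and $t=g^{\mathrm T}u^*$. Then $u^*=\bar u-\mu tJ^{-1}g$, and so $t=g^{\mathrm T}\bar u/(1+\mu g^{\mathrm T}J^{-1}g)$. By (25), $\|J^{-1}\|\leqslant1/\mu$ and the denominator lies in $[1,2]$. Hence

$$t\geqslant\sqrt N/8,\qquad\|u^*\|\leqslant2\|\bar u\|\leqslant3\sqrt N.$$

For $V\in\mathbb R^{(n-1)\times d}$ with orthonormal columns $v_1,\dots,v_d$, define on $\mathbb R^{n-1}\times\mathbb R$

$$F_V(x',y)=\Big(V(J'V^{\mathrm T}x'-e_1),\ \ y+\sqrt\mu\,\sin\theta\,(t-g^{\mathrm T}V^{\mathrm T}x')\Big).$$

This map is 6-Lipschitz and vanishes at $(Vu^*,0)\in\Omega$. Take a complex vector $(\zeta',\zeta_n)$ and put $\zeta=V^{\mathrm T}\zeta'$. The quadratic form of the Jacobian at this vector is

$$\zeta^*J\zeta+P-\sqrt\mu\,\sin\theta\;\overline{\zeta_n}\,g^{\mathrm T}\zeta,\qquad P=\mu|g^{\mathrm T}\zeta|^2+|\zeta_n|^2.$$

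The last term has modulus at most $P\sin\theta$, and the disc with centre $P$ and that radius lies in $\Sigma_\theta$. So $F_V$ is $\theta$-sectorial.

We choose $V$ while the method runs. After the $k$-th query, take $v_k$ orthogonal to the earlier columns and to the $x'$-parts of all queries so far. After the output, take $v_{N+1},\dots,v_d$ orthogonal to the earlier columns and to the $x'$-parts of all $N+1$ points. This is possible since $n-1\geqslant3N+1$.

At the $k$-th query, $V^{\mathrm T}x'$ is supported on the first $k-1$ coordinates, so $J'V^{\mathrm T}x'-e_1$ is supported on the first $k$. The answer therefore depends only on $v_1,\dots,v_k$, and the construction is consistent.

The output $(x',y)$ has $g^{\mathrm T}V^{\mathrm T}x'=0$. If $y\geqslant0$, the last component of $F_V$ is at least $t\sqrt\mu\sin\theta$. For any $y$, the first block has norm at least $\mu\|V^{\mathrm T}x'-u^*\|\geqslant\mu t$, by (25). Carrying out the construction for the rescaled map $F(x)=\frac{L\kappa}6F_V(x/\kappa)$, with $\kappa=R/(3\sqrt N)$, gives both assertions. □

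These bounds also determine the exponent for a classical scale of maps between monotone maps and gradients. Recall that $F$ is *$m$-cyclically monotone* if $\sum_{i=1}^mF(x_i)^{\mathrm T}(x_i-x_{i+1})\geqslant0$ whenever $x_{m+1}=x_1$.

**Corollary 1** *Fix $m\geqslant3$ and let $LR/\varepsilon\geqslant2$. Consider problems (1) of arbitrary dimension in which $F$ is $L$-Lipschitz and $m$-cyclically monotone, and $\operatorname{dist}(x_0,\Omega^*)\leqslant R$. To find $x\in\Omega$ with $\|F(x)\|\leqslant\varepsilon$,*

$$O\big((LR/\varepsilon)^{m/(m-1)}\ln(LR/\varepsilon)\big)$$

*evaluations suffice. For large $LR/\varepsilon$, every deterministic method needs at least a constant times $(LR/\varepsilon)^{m/(m-1)}$ evaluations in the worst case. The constants depend only on $m$.*

*Proof:* By Asplund's theorem [20], a real matrix is $m$-cyclically monotone if and only if it satisfies (2) with $\theta=\pi/m$. At a point $x$ where $F$ is differentiable, put $x_i=x+tu_i$ in the cyclic inequality, divide by $t^2$ and let $t\to0$. This shows that the Jacobian is $m$-cyclically monotone, so Theorem 2 applies with $\theta=\pi/m$. Conversely, the affine maps of Theorem 4 with this angle are $m$-cyclically monotone. □

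We do not know whether the logarithmic gap between Theorems 2 and 4 can be closed. The constants of Algorithm 1 were chosen to keep the proofs short, and we make no claim about its practical performance.
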